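# Lipschitz Sufficient Statistics and the Limits of the Koopman–Pitman–Darmois Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which families of positive densities on a Euclidean domain have, for some sample size $n$, a locally Lipschitz sufficient statistic of dimension $k<n$. They need not be exponential families, even when the densities are continuous and the statistic is smooth and two-dimensional. They are exactly the families that are exponential up to free constants on the components of an open set of full measure, with a canonical statistic that is locally Lipschitz there. For locally Lipschitz log-likelihood ratios we also find the Sobolev threshold. A sufficient statistic in $W^{1,k}_{\rm loc}$ of dimension $k<n$ forces an exponential family. For $k\ge2$, there is a continuous $k$-dimensional statistic, in $W^{1,p}_{\rm loc}$ for all $1\le p<k$, that is sufficient for every family of densities.

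**Keywords:** sufficiency, exponential family, geometric measure theory, Sobolev map.

## 1. Introduction

A conditional test of fit starts by reducing the data to a sufficient statistic. Diaconis, Holmes and Shahshahani (2013) derive the resulting conditional densities for exponential families with Lipschitz statistics, a class that admits maxima and minima. Their Section 3.2 quotes the Koopman–Pitman–Darmois theorem as a converse: a locally Lipschitz sufficient statistic forces an exponential family. For the precise statement they refer to Hipp (1974).

Hipp's statistic is real valued, while their Gamma and Neyman examples use statistics of dimension two and four. This paper asks how far beyond exponential families a Lipschitz reduction can reach in higher dimensions, and how far the Lipschitz condition can be relaxed. Two examples show what can happen. Their sufficient statistics are constructed in Section 3.

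**Example 1A: A Cantor Mixture.** Let $C$ be the Cantor function, and put

$$p_\theta(x)=\frac{1+\theta C(x)}{1+\theta/2},\qquad 0<x<1,\quad 0\le\theta\le1 .$$

These densities are positive and continuous. They do not form an exponential family, since the functions $\log(1+\theta u)$, $\theta>0$, have linearly independent derivatives. Yet for every sample size there is a $C^\infty$ sufficient statistic with values in $\mathbb R^2$.

**Example 1B: Neyman's Family with Bins.** Let $I_1,I_2,\dots$ be two or more disjoint open intervals in $(0,1)$, of total length one. For $d\ge1$, $\theta\in\mathbb R^d$ and any bounded sequence $(c_j)$, put

$$p(x)\propto\exp(\theta_1x+\dots+\theta_dx^d+c_j),\qquad x\in I_j .$$

With $b$ bins there are $d+b-1$ parameters, and $b$ may be infinite. For every $n>d$, the least dimension of a locally Lipschitz sufficient statistic is exactly $d+1$, whatever the value of $b$.

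Theorem 1 shows that free constants on bins are the only way for the classical conclusion to fail. Suppose that positive densities on a connected open set have a locally Lipschitz sufficient statistic of dimension $k<n$. Then their log-likelihood ratios are locally Lipschitz on a common open set of full measure. Modulo locally constant functions, they span a space of dimension $d\le k$. Conversely, every such family has a Lipschitz sufficient statistic of dimension $\max(d,1)+1$ for all $n$. No regularity of the densities is assumed.

Theorem 2 treats rougher statistics. When the log-likelihood ratios are locally Lipschitz and $k<n$, the classical conclusion holds for $k$-dimensional statistics of class $W^{1,p}_{\rm loc}$, $p\geq 1$, exactly when $p\ge k$. It fails for every modulus of continuity $\sigma$ with $\sigma(h)/h\to\infty$ as $h\to0$.

### Related Literature

Barankin and Maitra (1963) treat vector statistics under differentiability assumptions. Barndorff-Nielsen and Pedersen (1968) allow continuous statistics, but require the likelihood to factor at every point. For $k>1$ they also assume continuously differentiable densities.

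Sufficiency in its usual sense gives a factorization only almost everywhere. The difference matters: Denny (1964) constructed a continuous real function on $\mathbb R^n$ that is one-to-one off a null set, and Izzo (2016) extended this to metric spaces. Theorem 2(b) sharpens Denny's example.

Conditions on the statistic that exclude such examples were studied by Brown (1964), Denny (1970) and Hipp (1974). Hipp's theorem is the closest predecessor of Theorem 1. For laws equivalent to Lebesgue measure on an interval, it shows that a real locally Lipschitz sufficient statistic for $n\ge2$ observations forces a one-parameter exponential family. We know of no earlier classification for vector-valued Lipschitz statistics, and no earlier Sobolev threshold for sufficiency.

Several techniques are borrowed. Gaining regularity by integrating a functional equation is classical when the inner functions are smooth; see Járai (2005). Section 3.2 uses Peetre's $K$-functional. Section 4 uses the averaged radial projection of Federer and Fleming (1960), applied to Sobolev maps as in Hardt and Lin (1987). The range $p<k$ also appears in the Sobolev homeomorphisms with derivative of rank less than $k$ built by Liu and Malý (2016) and by Faraco, Mora-Corral and Oliva (2018).

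Section 2 collects the tools. Section 3 treats Lipschitz statistics and Section 4 treats Sobolev statistics.

## 2. Definitions and Tools

We write [F] for Federer (1969) and $\lambda$ for Lebesgue measure.

### 2.1 First Definitions

Throughout, $\mathcal X\subseteq\mathbb R^a$ is open and connected, and $\{p_\theta\}$ is a family of positive, finite Borel probability densities on $\mathcal X$. The index set is arbitrary. Fix $\theta_0$ and put $g_\theta=\log(p_\theta/p_{\theta_0})$.

A function $G$ *factors through* $T$ if $G=h(T)$ almost everywhere for some Borel $h$. By Halmos and Savage (1949), a Borel map $T:\mathcal X^n\to\mathbb R^k$, $k\geq1$, is sufficient for $n$ independent observations if and only if

$$g_\theta(x_1)+\dots+g_\theta(x_n)\quad\text{factors through }T\text{ for every }\theta. \tag{2.1}$$

**Definition.** The family is *piecewise exponential* if there are an open $U\subseteq\mathcal X$ with $\lambda(\mathcal X\setminus U)=0$ and a locally Lipschitz $\tau:U\to\mathbb R^d$ such that, for every $\theta$,

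$$g_\theta(x)=\psi(\theta)\cdot\tau(x)+c_\theta(x)\quad\text{a.e.}, \tag{2.2}$$

where $c_\theta$ is constant on each component of $U$. The least possible $d\ge0$ is its *order*.

An *exponential family with at most $d$ parameters* satisfies (2.2) with $\tau$ measurable and each $c_\theta$ constant on all of $\mathcal X$.

### 2.2 Closed Forms and Rank

An identity $G=h(T)$ that holds only almost everywhere cannot be differentiated by the chain rule. The following lemma is the substitute.

**Lemma 1.** *Let $\Omega\subseteq\mathbb R^N$ be open and $T\in W^{1,k}_{\rm loc}(\Omega;\mathbb R^k)$. Let $\omega=df_1\wedge\dots\wedge df_r$, where each $f_j$ is a coordinate of $T$ or a locally Lipschitz function. Suppose $dT_i\wedge\omega=0$ a.e. for all $i$. Then $d(F(T)\omega)=0$ in distributions for every bounded Borel $F:\mathbb R^k\to\mathbb C$.*

*Proof.* We may assume that no coordinate of $T$ is repeated in $\omega$, so $\omega\in L^1_{\rm loc}$. For $F\in C_c^\infty$,

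$$d(F(T)\omega)=\sum_i\partial_iF(T)\,dT_i\wedge\omega ,$$

where the sum runs over coordinates not occurring in $\omega$. Indeed, this holds after mollifying $T$ and the $f_j$. Each term has at most $k$ factors $dT_i$, which converge in $L^k_{\rm loc}$. The other factors are locally bounded and converge a.e., so the identity passes to the limit.

The right side is zero by hypothesis. For a test form $\alpha$, the functional $F\mapsto\int F(T)\,\omega\wedge d\alpha$ is integration against a finite signed measure on $\mathbb R^k$. This measure annihilates $C_c^\infty$, so it is zero. ∎

**Lemma 2.** *If $T\in W^{1,k}_{\rm loc}(\Omega;\mathbb R^k)$ and the locally Lipschitz functions $G_1,\dots,G_{k+1}$ factor through $T$, then $dG_1\wedge\dots\wedge dG_{k+1}=0$ a.e.*

*Proof.* Consider wedge products of $k+1$ differentials, with $j$ taken from the $G_l$ and the rest from the $T_i$. We show by induction on $j$ that they all vanish. For $j=0$ a factor is repeated.

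A product with $j+1$ factors from the $G_l$ has the form $\pm dG_l\wedge\omega$, and $dT_i\wedge\omega=0$ for all $i$ by induction. Locally $G_l=F(T)$ a.e. with $F$ bounded, so Lemma 1 gives $d(G_l\omega)=0$. The same mollification shows that $d(G_l\omega)=dG_l\wedge\omega$. ∎

**Proposition 1.** *Let $U\subseteq\mathcal X$ be open, with every $g_\theta$ locally Lipschitz on $U$. If (2.1) holds on $U^n$ with $T\in W^{1,k}_{\rm loc}(U^n;\mathbb R^k)$ and $k<n$, then (2.2) holds on $U$ with $d\le k$ and $\tau$ locally Lipschitz.*

*Proof.* Suppose $k+1$ of the gradients $\nabla g_\theta$ are linearly independent as a.e. defined functions. Let $g:U\to\mathbb R^{k+1}$ list the corresponding $g_\theta$. For each proper subspace $L\subset\mathbb R^{k+1}$, the range of $Dg(x)$ is not contained in $L$ for a set of $x$ of positive measure.

By Fubini and induction on $j\le k+1$, the ranges of $Dg(x_1),\dots,Dg(x_j)$ span at least $j$ dimensions on a set of positive measure. Since $n\ge k+1$, the derivative of $\sum_i g(x_i)$ has rank $k+1$ on a set of positive measure. This contradicts Lemma 2.

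So the gradients span a space of dimension $d\le k$. Take as the coordinates of $\tau$ some $g_\theta$ whose gradients form a basis. ∎

### 2.3 Slices

A *block* is a finite union of nondegenerate compact intervals. Let $S$ be a Lipschitz map on a product of blocks. Write $\operatorname{rk}S$ for the essential maximum of the rank of $DS$. A map of no variables has rank zero.

We use the weak continuity of minors (Dacorogna 2008, Chapter 8). If maps with bounded Lipschitz constants converge uniformly, then each minor of their derivatives converges weak-$*$ in $L^\infty$ to the corresponding minor of the limit.

Split the variables as $(t,y)$. Then each minor $J(t,\cdot)$ of $D_yS$ is weak-$*$ continuous in $t$. This has two consequences.

**(S1)** For measurable $A$, the set of $t$ such that $D_yS(t,\cdot)$ has rank at least $r$ on a subset of $A$ of positive measure is relatively open.

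**(S2)** For *every* $t$, $\operatorname{rk}S(t,\cdot)\le\operatorname{rk}S$. This holds for a.e. $t$ by Fubini, and then for all $t$ by (S1).

Now let $r=\operatorname{rk}S\ge1$, and let $J$ be an $r\times r$ minor of $D_yS$. Apply Lemma 1 to the wedge product of the $r$ coordinates of $S$ used in $J$. Take the coefficient of $dt_l$ wedged with the $r$ differentials $dy_j$ used in $J$. This gives, in the interior of the domain,

$$\partial_{t_l}\big(F(S)J\big)+\operatorname{div}_y\big(F(S)v_l\big)=0\qquad\text{for all bounded Borel }F. \tag{2.3}$$

The bounded vector field $v_l$ is made of other minors and does not depend on $F$.

**Lemma 3.** *Let $B_1,\dots,B_n$ be closed cubes and $S:\prod B_i\to\mathbb R^k$ Lipschitz, with $k<n$. For $s\in\prod B_i$, put $S^j=S(\cdot,s_{j+1},\dots,s_n)$ on $B_1\times\dots\times B_j$. For some $j\ge1$, the slice $x_j=s_j$ of $S^j$ has the same rank as $S^j$.*

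*Proof.* That slice is $S^{j-1}$. By (S2), $0=\operatorname{rk}S^0\le\dots\le\operatorname{rk}S^n\le k<n$. Two consecutive ranks must agree. ∎

## 3. Lipschitz Statistics and Piecewise Exponential Families

**Theorem 1.** *Let $\{p_\theta\}$ be positive densities on a connected open set $\mathcal X\subseteq\mathbb R^a$.*

*(a) If a locally Lipschitz $T:\mathcal X^n\to\mathbb R^k$ is sufficient and $k<n$, then the family is piecewise exponential of order at most $k$.*

*(b) If the family is piecewise exponential of order $d$, then for every $n$ it has a Lipschitz sufficient statistic of dimension $\max(d,1)+1$. This statistic can be taken $C^\infty$ when $\tau$ is $C^\infty$.*

Section 3.1 proves (b). By Proposition 1, part (a) reduces to a regularity statement about the $g_\theta$. That statement occupies Sections 3.2–3.4.

### 3.1 Constructing the Statistic

Call the components of $U^n$ *cells*, and list them as $\Omega_1,\Omega_2,\dots$. Put $d'=\max(d,1)$. Choose smooth embeddings $\iota_m$ of $\mathbb R^d$ into pairwise disjoint balls of $\mathbb R^{d'}$. Define

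$$R(x)=\iota_m\big(\tau(x_1)+\dots+\tau(x_n)\big),\qquad x\in\Omega_m .$$

Both the cell and $\sum\tau(x_i)$ are Borel functions of $R$. The sum $\sum c_\theta(x_i)$ is constant on each cell, so $R$ satisfies (2.1).

Choose nonnegative $\chi_j\in C_c^\infty(U^n)$ whose positivity sets cover $U^n$. Each map $\chi_j\cdot(1,R)$, extended by zero, is Lipschitz on $\mathbb R^{an}$. Put

$$T=\sum_j\epsilon_j\chi_j\cdot(1,R),$$

with $\epsilon_j>0$ so small that the $j$th term has supremum and Lipschitz constant at most $2^{-j}$. If $\tau$ is smooth, require the same of its $C^j$ norm.

Then $T$ is Lipschitz, and smooth in the second case. On $U^n$ its first coordinate is positive, and dividing by it recovers $R$. This proves Theorem 1(b). ∎

**Example 1A continued.** Take $U$ to be the complement of the Cantor set in $(0,1)$. Every $g_\theta$ is locally constant on $U$. So $d=0$, and $T$ is a smooth map into $\mathbb R^2$.

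### 3.2 Regularity for Scalar Observations

Let $K_0,\dots,K_m$ be blocks and $g_j:K_j\to\mathbb R$ measurable functions. Put $u_j=e^{\mathrm ig_j}$. Call $t\in K_j$ *regular* if $u_j$ agrees a.e. with an $H^1$ function on a relative neighborhood of $t$ in $K_j$. Here $H^1=W^{1,2}$, with norm $\|f\|_2+\|\nabla f\|_2$.

**Proposition 2.** *Suppose $\sum g_j(x_j)$ factors through a Lipschitz map $S$ on $\prod K_j$. If the slice $x_0=t_0$ has the same rank as $S$, then $t_0$ is regular.*

*Proof.* Let $r=\operatorname{rk}S$. If $r=0$, then $S$ is locally constant and the claim is clear. This covers $m=0$. We use induction on $m$, and may apply the induction hypothesis to any variable. Suppose that $r\ge1$ and that $t_0$ is not regular.

*Step 1: shrinking the blocks.* Call $t\in K_j$ *full* if the slice $x_j=t$ has rank $r$ on the current product of blocks. We shrink the blocks until every point of every block is regular or full.

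By (S1), we can replace $K_0$ by an interval of full points that is a relative neighborhood of $t_0$. Suppose $K_0,\dots,K_{i-1}$ have the required property. Let $O$ be the relatively open set of full points of $K_i$. For $j<i$, let $N_j$ be the compact set of nonregular points of $K_j$.

Take $t\in N_j$. The slice $x_j=t$ has derivative of rank $r$ on a set $A$ of positive measure. We claim that $x_i\in O$ a.e. on $A$.

Suppose not. Deleting a column lowers rank by at most one. So by Fubini, the double slice $x_j=t$, $x_i=s$ has rank at least $r-1$ for a set of $s\notin O$ of positive measure. Choose such an $s$ for which the factorization also holds a.e. on the slice $x_i=s$. That slice has rank at most $r-1$, since $s\notin O$. By (S2) the two ranks are equal. The induction hypothesis then makes $t$ regular, a contradiction. This proves the claim.

In particular $O$ is nonempty, because $t_0\in N_0$. Choose blocks $L_1\subseteq L_2\subseteq\dots\subseteq O$ that exhaust $O$ up to a null set. For each $l$, consider the $t\in K_j$ that remain full when $K_i$ is replaced by $L_l$. These sets are relatively open by (S1). They increase with $l$, and they cover $N_j$ by the claim. By compactness, one $l$ works for all $j<i$.

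Replace $K_i$ by this $L_l$. All its points are full, so $K_0,\dots,K_i$ now have the required property. Continue until $i=m$.

*Step 2: a local estimate.* For a function $f$ on a product of blocks $D$, and $h>0$, put

$$\kappa_D(f,h)=\inf_{f_1\in H^1(D)}\big\{\|f-f_1\|_{L^2(D)}+h\|f_1\|_{H^1(D)}\big\}.$$

Let $\kappa(h)=\sum_j\kappa_{K_j}(u_j,h)$, which is finite. We show that each $t^*\in K_j$ has an interval $I$ as a relative neighborhood such that, for every $\epsilon>0$,

$$\kappa_I(u_j,h)\le\epsilon\,\kappa(h)+C_\epsilon h\qquad\text{for all }h>0. \tag{3.1}$$

This is immediate if $t^*$ is regular. So let $t^*$ be full. Write $y\in Q$ for the other variables, and put $V(y)=\prod_{i\ne j}u_i(y_i)$.

Some $r\times r$ minor $J(t^*,\cdot)$ is not a.e. zero. Since $|V|=1$, there is $\varphi\in C_c^\infty(\operatorname{int}Q)$ for which

$$w(t)=\int V(y)J(t,y)\varphi(y)\,dy$$

is nonzero at $t^*$. The function $w$ is continuous, so we can choose $I$ with $|w|\ge c>0$ on $I$.

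Apply (2.3) with $F(S)=u_j(t)V(y)$ and test against $\varphi$. This shows that $u_jw$ has a bounded weak derivative. Hence $u_j=\ell/w$ a.e. on $I$, with $\ell$ Lipschitz.

Next apply (2.3) with $F=1$. The bounded kernels $\alpha=J\varphi$, $\beta=v\varphi$ and $\gamma=v\cdot\nabla\varphi$ satisfy

$$\partial_t\alpha+\operatorname{div}_y\beta=\gamma. \tag{3.2}$$

Define $Af(t)=\int\alpha(t,y)f(y)\,dy$, so that $w=AV$. For $f\in H^1(Q)$, equation (3.2) gives

$$(Af)'=\int(\beta\cdot\nabla f+\gamma f)\,dy .$$

By Cauchy–Schwarz, $A$ has norm at most $\|\alpha\|_2+\|\beta\|_2+\|\gamma\|_2$, both from $L^2(Q)$ to $L^2(I)$ and from $H^1(Q)$ to $H^1(I)$.

Mollify the three kernels in $y$ at a small scale $\delta$, and call the resulting operator $A_\delta$. Equation (3.2) is preserved, and the kernels converge in $L^2(I\times Q)$. So both norms of $A-A_\delta$ are at most $\epsilon$ when $\delta$ is small. Also $A_\delta V$ is Lipschitz, because $\partial_t\alpha_\delta=\gamma_\delta-\operatorname{div}_y\beta_\delta$ is bounded. Therefore

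$$\kappa_I(w,h)\le\epsilon\,\kappa_Q(V,h)+C_\epsilon h. \tag{3.3}$$

Two comparisons, with constants independent of $\epsilon$ and $h$, finish this step.

First, $\kappa_Q(V,h)\le C\kappa(h)$. To see this, project approximants of the $u_i$ onto the closed unit disc, which increases neither term in $\kappa$. Their product then approximates $V$.

Second, $\kappa_I(u_j,h)\le C\kappa_I(w,h)$. Indeed $u_j=\ell\,q(w)$, where $q(z)=\bar z/\max(|z|,c)^2$ is Lipschitz and $q(0)=0$. If $f_1$ approximates $w$, then $\ell\,q(f_1)$ approximates $u_j$.

Together with (3.3), these give (3.1) after renaming $\epsilon$.

*Step 3: absorbing the error.* Cover each $K_j$ by the relative interiors of finitely many intervals from Step 2. These intervals do not depend on $\epsilon$. A Lipschitz partition of unity and (3.1) give

$$\kappa(h)\le C\epsilon\,\kappa(h)+C'_\epsilon h .$$

Taking $C\epsilon\le1/2$ shows that $\kappa(h)=O(h)$. So each $u_j$ is an $L^2$ limit of functions bounded in $H^1$, and hence lies in $H^1(K_j)$. Thus $t_0$ is regular, a contradiction. ∎

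### 3.3 From Approximate Derivatives to Lipschitz Bounds

Say that a function on a cube has the *Lusin property* if it agrees with $C^1$ functions off sets of arbitrarily small measure. We use the following facts from [F, 3.1.4 and 3.1.16]. For a measurable function, the set where a given approximate partial derivative exists is measurable. If all approximate partial derivatives exist a.e., then the function has the Lusin property.

**Lemma 4.** *Under the hypotheses of Theorem 1(a), each $g=g_\theta$ has the Lusin property on every closed cube $B\subset\mathcal X$.*

*Proof.* Suppose first that $f$ is measurable on an interval and $e^{\mathrm if}\in H^1$. Then $f$ is a.e. the sum of an absolutely continuous function and a measurable function with values in $2\pi\mathbb Z$. By the density theorem, $f$ is approximately differentiable a.e. So in the setting of Section 3.2, $g_j$ is approximately differentiable at almost every regular point.

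Now suppose that an approximate partial derivative of $g$, say the first, fails to exist on a set $E\subseteq B$ of positive measure. By Fubini, there are $n$ segments across $B$ in the first coordinate direction with two properties. The $i$th segment meets $E$ in a set $E_i$ of positive length. The factorization (2.1) for $g$ holds a.e. on the product of the segments.

Let $g_i$ be the restriction of $g$ to the $i$th segment, and $S$ the restriction of $T$ to the product. Almost no point of $E_i$ is regular. So we can choose $s\in\prod E_i$ such that no $s_i$ is regular and $\sum_{i\le j}g_i(x_i)$ factors through $S^j$ for every $j$. Lemma 3 and Proposition 2 make some $s_j$ regular, a contradiction. ∎

**Proposition 3.** *Let $S(t,y)$ be Lipschitz on a product $B\times Q$ of closed cubes. Let $t_0\in\operatorname{int}B$ satisfy $\operatorname{rk}S(t_0,\cdot)=\operatorname{rk}S$. There is a ball $B_0$ about $t_0$, depending only on $S$ and $t_0$, with the following property. If $g(t)+H(y)$ factors through $S$ and $H$ has the Lusin property, then $g$ agrees a.e. on $B_0$ with a Lipschitz function.*

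*Proof.* The case of rank zero is clear. Otherwise choose a minor $J$ of order $\operatorname{rk}S$ and a real $\varphi\in C_c^\infty(\operatorname{int}Q)$ such that $w(t)=\int J\varphi\,dy$ equals $3$ at $t_0$. Let $B_0\subset B$ be a ball about $t_0$ on which $w\ge2$.

Choose a $C^1$ function $\hat H$ with $2\sup|J\varphi|\cdot\lambda\{H\ne\hat H\}\le1$. For $\xi>0$, put

$$w_\xi(t)=\int e^{\mathrm i\xi(H-\hat H)}J\varphi\,dy,\qquad\Phi_\xi(t)=e^{\mathrm i\xi g(t)}w_\xi(t).$$

Then $|w_\xi-w|\le1$, so $\operatorname{Re}w_\xi\ge1$ on $B_0$.

Apply (2.3) with $F(S)=e^{\mathrm i\xi(g+H)}$ and test against $e^{-\mathrm i\xi\hat H}\varphi$. This bounds the weak gradient of $\Phi_\xi$ by $C(1+\xi)$, with $C$ independent of $\xi$. Hence, for $t,t'\in B_0$ outside one null set,

$$|\Phi_\xi(t)-\Phi_\xi(t')|\le C(1+\xi)|t-t'|$$

for all rational $\xi>0$. By continuity in $\xi$, this holds for all $\xi>0$.

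If $\Delta=|g(t)-g(t')|>0$, take $\xi=\pi/\Delta$. The left side becomes $|w_\xi(t)+w_\xi(t')|\ge2$. When $C|t-t'|\le1$, it follows that $\Delta\le\pi C|t-t'|$. So $g$ extends from a set of full measure to a Lipschitz function on $B_0$. ∎

### 3.4 Proof of Theorem 1(a)

Let $U$ be the set of points having a neighborhood on which every $g_\theta$ agrees a.e. with a Lipschitz function. This set is open. Suppose its complement $E$ has positive measure. Choose a closed cube $B\subset\mathcal X$ with $\lambda(E\cap B)>0$, and let $S$ be the restriction of $T$ to $B^n$.

The $g_\theta$ have a countable subset that is dense for convergence in measure on $B$. By Fubini, choose $s\in(E\cap\operatorname{int}B)^n$ such that $\sum_{i\le j}g(x_i)$ factors through $S^j$ for every $j$ and every $g$ in this subset. Factoring through a fixed map is preserved by a.e. limits. So the same holds for every $g_\theta$.

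Take $j$ from Lemma 3. Apply Proposition 3 to $S^j$, with $t=x_j$ and $H=\sum_{i<j}g_\theta(x_i)$. Lemma 4 supplies the Lusin property, and the ball does not depend on $\theta$. Thus $s_j\in U$, a contradiction.

So $U$ has full measure, and every $g_\theta$ has a locally Lipschitz version on $U$. Proposition 1 completes the proof. ∎

**Example 1B continued.** Section 3.1 gives a smooth sufficient statistic of dimension $d+1$. Suppose that a locally Lipschitz $T$ of dimension $d<n$ were sufficient. Smaller dimensions are covered by padding with zeros.

The power sums $P=(\sum x_i,\dots,\sum x_i^d)$ factor through $T$. By Lemma 2, $S=(T,P)$ has rank at most $d$ on $B^n$, for every compact interval $B\subset(0,1)$. Since $n-1\ge d$, the Vandermonde determinant shows that every slice $x_1=t$ has rank $d$. Proposition 3 then makes every log-likelihood ratio a.e. equal to a locally Lipschitz function on all of $(0,1)$. But one of them is the indicator of $I_1$ plus a constant. So the least dimension is $d+1$.

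*Remarks*

1. If every $g_\theta$ lies in $W^{1,1}_{\rm loc}(\mathcal X)$, Theorem 1(a) gives an exponential family with at most $k$ parameters. The weak gradients span at most $k$ dimensions by (2.2), and a function with zero weak gradient on $\mathcal X$ is constant. Example 1A shows that continuity cannot replace this assumption.

2. For order $d\ge1$ and $n>d$, the least dimension is $d$ or $d+1$. We do not give a general rule for deciding which, but both occur for non-exponential families. Example 1B with infinitely many bins needs $d+1$. For the other case, keep these bins and let $\rho$ be the distance to the complement of their union. The family $p\propto\rho^{\theta_1}e^{\theta_2x+c_j}$, $\theta_1\ge0$, has order two. It has the two-dimensional Lipschitz sufficient statistic equal to $\prod_i\rho(x_i)\cdot(1,\iota_m(\sum x_i))$ on $\Omega_m$ and zero elsewhere. Here the $\iota_m$ map $[0,n]$ affinely onto disjoint subintervals of $[0,1]$.

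3. The condition $k<n$ is needed, since for $a=1$ the sample itself has dimension $n$. For $a=k=1$, Hipp's theorem gives a true exponential family. So dimension two in Example 1A is the least possible.

## 4. Sobolev Statistics and the Critical Exponent

**Theorem 2.**

*(a) Let $\{p_\theta\}$ be positive densities on a connected open set $\mathcal X$, with every $g_\theta$ locally Lipschitz. If $T\in W^{1,k}_{\rm loc}(\mathcal X^n;\mathbb R^k)$ is sufficient and $k<n$, then the family is exponential with at most $k$ parameters.*

*(b) Let $N,k\ge1$. Let $\sigma:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\sigma(h)/h\to\infty$ as $h\to0$. There is a continuous $T:\mathbb R^N\to\mathbb R^k$ that is one-to-one off a null set, satisfies $|T(x)-T(y)|\le\sigma(|x-y|)$ for $x\neq y$, and lies in $W^{1,p}_{\rm loc}$ for every $1\le p<k$. With $N=an$, it is sufficient for every family of densities.*

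Part (a) is Proposition 1 with $U=\mathcal X$.

For (b), we work on $D=[0,1]^N$ and alternate two operations. The first sends most of $D$ into a null set. The second moves pieces of that null set apart.

Write $[f]=\sup_{x\neq y}|f(x)-f(y)|/\sigma(|x-y|)$. If maps with bounded Lipschitz constants tend uniformly to zero, then $[f]$ tends to zero as well. This follows by treating small and large $|x-y|$ separately.

### 4.1 Projecting onto a Grid

For $0<\eta<1$, put $\Pi(z)=z/\max(|z|_\infty,\eta)$ on $[-1,1]^k$. Extend $\Pi$ so that it commutes with translations by $(2\mathbb Z)^k$. Then $\Pi$ is Lipschitz and $|\Pi(z)-z|\le\sqrt k$.

Call the lattice translates of $[-\eta,\eta]^k$ *cores*. Outside the cores, $\Pi$ takes values in the null set $\Sigma$ formed by the faces of the grid.

The pointwise Lipschitz constant of $\Pi$ is bounded by the periodic function $\Lambda$ that equals $C_k/\max(|z|_\infty,\eta)$ on $[-1,1]^k$. For $p<k$, the mean of $(2+\Lambda)^p$ is bounded independently of $\eta$, because $|z|^{-p}$ is locally integrable in $\mathbb R^k$.

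Fix positive exponents $p_j<k$ increasing to $k$. Let $A_j\ge1$ be such a bound for $p=p_j$.

### 4.2 The Inductive Step

We construct Lipschitz maps $T_j:D\to\mathbb R^k$ and compact sets $F_j\subseteq D$ such that:

1. $T_j(F_j)$ is null;
2. $\int_{D\setminus F_j}(1+|DT_j|^{p_j})\le2^{-j}/A_j$;
3. $T_j(x)\ne T_j(y)$ whenever $x,y\in F_j$ and $|x-y|\ge2^{1-j}\sqrt N$.

Start with $T_0=0$ and $F_0=D$.

**Lemma 5.** *Given $T_j,F_j$ and $e_j>0$, there are $T_{j+1},F_{j+1}$ satisfying conditions 1–3, with*

$$\int_D|DT_{j+1}-DT_j|^{p_j}<3\cdot2^{-j},\qquad\|T_{j+1}-T_j\|_\infty+[T_{j+1}-T_j]<e_j. \tag{4.1}$$

*Proof.* Put $p=p_j$, $q=p_{j+1}$, $\zeta=2^{-j-1}/A_{j+1}$ and $O=\operatorname{int}D\setminus F_j$. We make three choices, in this order:

- a small $\eta$;
- a smooth $\chi:D\to[0,1]$, compactly supported in $O$ and equal to one on an open set $O'$ with $\lambda(O\setminus O')$ small;
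- a small $\epsilon>0$ with $\epsilon\sqrt k\,|\nabla\chi|\le1$.

For $z$ uniform on $[-1,1]^k$, set

$$Y=T_j/\epsilon+z,\qquad T'=T_j+\epsilon\chi\cdot(\Pi(Y)-Y).$$

Off $O$, the derivatives of $T'$ and $T_j$ agree a.e. On $O$,

$$|DT'-DT_j|\le(2+\Lambda(Y))\max(1,|DT_j|)\quad\text{a.e.} \tag{4.2}$$

For each $x$, the point $Y(x)$ is uniform modulo the lattice. So condition 2 gives

$$\mathbb E\int_D|DT'-DT_j|^p\le2^{-j}.$$

Let $R$ consist of $O\setminus O'$ and the points of $O'$ where $Y$ lies in a core. On $\operatorname{int}D\setminus R$, the map $T'$ takes values in the null set $T_j(F_j)\cup\epsilon(\Sigma-z)$. The cores have density $\eta^k$, so (4.2) gives

$$\mathbb E\int_R(1+|DT'|^q)\le C\big(\eta^{k-q}+\eta^{-q}\lambda(O\setminus O')\big).$$

Here $C$ depends only on $k$ and the Lipschitz constant of $T_j$. Choose $\eta$, and then $\chi$, to make the right side less than $\zeta/3$.

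By (4.2), the Lipschitz constant of $T'-T_j$ is bounded independently of $\epsilon$ and $z$. Its supremum is at most $\epsilon\sqrt k$. So for small $\epsilon$, the map $T'$ satisfies the second inequality of (4.1) for every $z$. By Markov's inequality, there is a $z$ for which $T'$ also satisfies the first, and

$$\int_R(1+|DT'|^q)<\zeta .$$

Fix this $z$. Divide $D$, up to a null set, into finitely many open cubes $D_l$ of diameter less than $2^{-j}\sqrt N$. Choose compact sets $E_l\subset D_l\setminus R$ so large that

$$\int_{D\setminus\bigcup E_l}(1+|DT'|^q)<\zeta .$$

Take $\chi_l\in C_c^\infty(D_l)$ equal to one on $E_l$, and put $T_{j+1}=T'+\sum_l\chi_lv_l$ with $v_l\in\mathbb R^k$.

Each $T'(E_l)$ is null. So by Fubini, for almost every choice of the $v_l$, all the sets

$$\{x\in E_l:\ T'(x)+v_l\in T'(E_{l'})+v_{l'}\},\qquad l\ne l',$$

are null. Choose such $v_l$ small enough to preserve the strict inequalities above. Remove these null sets from the $E_l$, and pass to compact subsets of nearly the same measure. Let $F_{j+1}$ be their union.

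Conditions 1 and 2 hold. Pieces in different cubes have disjoint images, which gives condition 3. ∎

### 4.3 Passing to the Limit

By compactness, there is $\delta_j\in(0,1]$ such that $|T_j(x)-T_j(y)|\ge\delta_j$ for all pairs in condition 3. Apply Lemma 5 with $e_j=2^{-j-2}\min(\delta_0,\dots,\delta_j)$.

Then $T_j$ converges uniformly to a continuous $T$ with $[T]\le1$. For $j\ge1$ we have $\|T-T_j\|_\infty\le\delta_j/4$, so $T$ separates every pair in condition 3. Hence $T$ is one-to-one on

$$F=\bigcup_m\bigcap_{j\ge m}F_j .$$

This set has full measure by condition 2 and the Borel–Cantelli lemma.

If $1\le p<k$, then for large $j$ Hölder's inequality and (4.1) give

$$\|DT_{j+1}-DT_j\|_p\le(3\cdot2^{-j})^{1/k}.$$

These bounds are summable, so $T\in W^{1,p}(D;\mathbb R^k)$.

To pass to $\mathbb R^N$, compose with the $1$-Lipschitz diffeomorphism onto $\operatorname{int}D$ that applies $\frac12+\frac1\pi\arctan$ to each coordinate.

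Finally, $F$ is a countable union of compact sets, so the inverse of $T|_F$ is Borel. The sample is therefore a.e. a Borel function of the statistic, which is thus sufficient for every family of densities. This proves Theorem 2(b). ∎

*Remarks*

1. For $N>k$, no map in $W^{1,k}_{\rm loc}(\mathbb R^N;\mathbb R^k)$ is one-to-one off a null set. Otherwise $k+1$ coordinate functions would factor through it, contradicting Lemma 2.

2. Given the statistic of Theorem 2(b), almost all conditional laws are point masses. The co-area description of conditional laws as densities for $(N-k)$-dimensional area measure has no counterpart for it.

3. Theorem 2(a) assumes locally Lipschitz log-likelihood ratios. We have not classified the merely measurable densities that admit a sufficient statistic in $W^{1,p}_{\rm loc}$ with $k\le p<\infty$.
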